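# A Universal Output Feedback Consensus Protocol for Nonlinear Negative-Imaginary Systems under a Sharp Osgood Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a single protocol for output consensus of heterogeneous nonlinear negative-imaginary (NI) systems on connected undirected graphs. The plants may have free body motion, undamped internal modes and conflicting rest positions. Besides the NI property and forward completeness, we make one assumption: the impulse that a plant can receive in unit time is at most $\varphi(E)$, where $E$ is the peak energy supplied to it and $\varphi$ is a common nondecreasing function with $\int^\infty dE/\varphi(E)=\infty$. The protocol is a hybrid controller that acts as a ratchet on each edge. It uses only exact relative outputs and does not depend on the plants, the graph or $\varphi$. It keeps the inputs bounded and the overshoot below a prescribed level. The integral condition is sharp: if it fails, some plants obeying the same bound cannot be brought to consensus by any inputs. For affine $\varphi$, and under a bound on the output speed, consensus survives bounded input disturbances, with control inputs that grow at most polynomially.

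## I. INTRODUCTION

Negative-imaginary (NI) systems theory describes plants whose inputs are forces and whose outputs are the colocated positions [1]. It was extended to linear systems with free body motion in [2] and to nonlinear systems in [3]; see also [4]. Its appeal is that a controller can be designed from an energy inequality, with little knowledge of the plant.

In cooperative control, this suggests that unknown and dissimilar plants could be made to agree using only their relative positions. Such results were obtained for linear plants in [5] and for nonlinear plants in [6]. Shi, Petersen and Vladimirov [7] then allowed nonlinear free body motion. Their theorem requires a positive definite closed-loop storage function, two observability-type conditions, and a sign condition on the steady motions of the whole network. The sign condition already fails for two gyroscopic free bodies, and for two springs anchored at different points. This leaves two questions. Which NI plants can be brought to consensus, and how much must the protocol know about them?

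In this work, we classify plants by a *resistance bound* $\varphi$, which limits the impulse that a plant can take in terms of the energy supplied to it. We construct one protocol and prove that the following are equivalent on any connected undirected graph (Theorems 2 and 3):

- $\varphi$ satisfies the Osgood condition $\int^\infty dE/\varphi(E)=\infty$;
- every network of forward complete NI plants with resistance bound $\varphi$ can be brought to consensus by some inputs, chosen with full knowledge of the models and states;
- our protocol brings every such network to consensus with bounded inputs.

Thus, at the level of these classes, knowledge of the plants gives no advantage. An affine $\varphi$ suffices for all NI plants that are invariant under adding a constant output velocity, for the integrators of [7], and for flexible mechanical systems under standard growth bounds.

The difficulty is that raising a gain injects energy, and a plant with more energy can resist a larger force. Our controller breaks this circle with a ratchet, which limits in advance the distance over which it can do work. The Osgood integral is, roughly, the distance that a plant must travel to absorb infinite energy. Comparing the two distances bounds both the energy and the gains.

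The closest results outside NI theory need more information about the plant. Edge-wise funnel coupling [8] synchronises heterogeneous agents of relative degree one with known input gain matrices. The position controller of [9] treats a single linear passive plant and measures its velocity; its input is shown to be bounded under strict dissipativity. Velocity-free funnel controllers need a known relative degree [10], or full actuation and known bounds on the dynamics [11]. We need no relative degree, no velocity measurement and no stability of the zero dynamics. Those papers do prescribe a shrinking error envelope, whereas we obtain an integrable error with prescribed overshoot. Our controller also becomes arbitrarily stiff as time grows. Corollary 1 avoids this when approximate consensus suffices and a bound on the network size is known.

Several ingredients have earlier sources. Resisting outward motion more strongly than inward motion is assisted is the idea of the twisting algorithm [12], and [13] obtains a related effect from position extrema. Dry friction is known to give trajectories of finite length [14]. Monotone gain adaptation and barrier gains come from [15] and [16], and graph cuts are used to analyse discontinuous coupling in [17]. The final estimate in Theorem 2 is a discrete form of Bihari's inequality [18].

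*Notation:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product and $I_m$ is the identity matrix. We write $z_+=\max\{z,0\}$ and set $\operatorname{sgn}0=0$. The $a$-th coordinate of a vector $y$ is $y^a$. The letter $K$ denotes a positive constant that is independent of time and may change from line to line.

*Graph Theory Preliminaries:* $\mathcal G$ is a fixed undirected graph with $N\ge2$ nodes and $l$ edges, each given an arbitrary orientation. Each row of the incidence matrix $\mathcal Q\in\mathbb R^{l\times N}$ has $1$ at the initial node of its edge, $-1$ at the terminal node and $0$ elsewhere.

## II. AN INITIAL CONVERGENCE RESULT

This section introduces the protocol and shows that the NI property alone makes the relative outputs converge.

Consider the system
$$\dot x=f(x,u),\qquad y=h(x), \tag{1}$$
where $u,y\in\mathbb R^m$, $f$ is locally Lipschitz and $h$ is of class $C^1$. Inputs are measurable and locally bounded. Throughout the paper, plants are forward complete: every solution exists for all $t\ge0$. This is automatic if $f$ is globally Lipschitz.

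**Definition 1** (see [7]): The system (1) is nonlinear NI if there is a $C^1$ function $V\ge0$ such that, along all solutions,
$$\dot V(x(t))\le u(t)^T\dot y(t). \tag{2}$$

We define the supplied energy and its peak by
$$E(t)=V(x(0))+\int_0^tu^T\dot y\,d\tau,\qquad E^*(t)=\max_{0\le s\le t}E(s). \tag{3}$$
By (2), $0\le V(x(t))\le E(t)$.

The *ratchet controller* has a scalar input $e$, a scalar output $F$ and one parameter $R>0$. It has a clock that ticks at the times $\theta,\theta+1,\theta+2,\dots$, where the phase $\theta\in(0,1]$ is arbitrary. It operates in steps $[t_n,t_{n+1})$, with $t_0=0$. During step $n$ it stores a *pull* $k_n$, a *budget* $b_n$ and a tick count $r_n$, starting from $k_0=1$, $b_0=R$ and $r_0=0$. Put
$$\rho_n=|e(t_n)|,\qquad \delta_n=2^{-r_n-1}b_n,\qquad \mu_n=(R/b_n)^2. \tag{4}$$
The output during step $n$ is
$$F(t)=k_n\operatorname{sgn}e(t_n)+\frac{2\mu_n}{\delta_n}\big(|e(t)|-\rho_n\big)_+\operatorname{sgn}e(t). \tag{5}$$
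The step ends at the first time $t>t_n$ at which one of the following events occurs.

- **(O)** $|e(t)|=\rho_n+\delta_n$. Then $b_{n+1}=b_n-\delta_n$.
- **(I)** $\rho_n>0$ and $|e(t)|=(\rho_n-\delta_n)_+$.
- **(T)** The clock ticks. Then $k_{n+1}=k_n(1+|e(t)|)$ and $r_{n+1}=r_n+1$.

If two events coincide, both take effect. Stored values that are not updated carry over.

Thus (5) is a constant pull together with a stiff spring that opposes only growth of $|e|$. The spring is reattached after every step, and it becomes stronger as the budget for outward motion is spent.

A step is *outward* if it ends with (O), *inward* if it ends with (I), and *interrupted* otherwise. An unfinished last step counts as interrupted. We write $k(t)$, $\delta(t)$ and $\mu(t)$ for the values in force at time $t$, and set
$$\lambda_n=\min\{\delta_n,\rho_n\},\qquad \sigma(t)=\sum_{n:\,t_{n+1}\le t}|e(t_{n+1})-e(t_n)|.$$
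Here $\lambda_n$ is the largest inward movement possible in step $n$. In the next two lemmas, $e$ is any locally absolutely continuous signal, and time ranges over the union of the steps.

**Lemma 1:** The ratchet controller has the following properties.

(a) $Fe\ge0$ and $|F|\le k+2\mu$. Also, $|F|\ge k$ whenever $|e|\ge\delta$.

(b) $\delta$ is nonincreasing, and $\delta(t)\le R2^{-t}$.

(c) $|e(t)|\le|e(0)|+2R$. Both $\sigma(t)$ and $\sum_n\lambda_n$ are at most $|e(0)|+4R$.

(d) $|e(t)-e(s)|\le\sigma(t)-\sigma(s)+2\delta(s)$ for $s\le t$.

(e) If $\inf_n\delta_n>0$, then there are only finitely many steps.

*Proof:* If $\rho_n>0$, event (I) prevents $e$ from changing sign within step $n$. If $\rho_n=0$, then $|e|<\delta_n$ on $[t_n,t_{n+1})$. Together with (5), these facts give (a). They also give
$$|e(t)-e(t_n)|=\big||e(t)|-\rho_n\big|\le\delta_n\quad\text{on }[t_n,t_{n+1}].$$
Part (b) holds because $b_n$ is nonincreasing and more than $t-1$ ticks have occurred by time $t$. Part (d) now follows from the triangle inequality.

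The values $\delta_n$ of the outward steps are deducted from the budget, so their sum is at most $R$. The interrupted steps have distinct values of $r_n$, so their values $\delta_n$ sum to at most $R\sum_{r\ge0}2^{-r-1}=R$. Hence
$$\sum_{n\ \text{not inward}}\delta_n\le2R. \tag{6}$$
Only these steps can increase $\rho_n$. Therefore $\rho_n\le\rho_0+(R-b_n)+R$, and during step $n$ we have $|e|\le\rho_n+\delta_n\le\rho_0+2R$.

The increases of $\rho_n$ total at most $2R$, so its decreases total at most $\rho_0+2R$. This bounds $\sigma$. For an inward step $\lambda_n=\rho_n-\rho_{n+1}$, and for any other step $\lambda_n\le\delta_n$. With (6), this completes (c).

Finally, suppose $\inf\delta_n>0$. By (6), only finitely many steps are not inward. By (c), only finitely many steps have $\lambda_n=\delta_n$. Every remaining step is inward and ends at $e=0$, so its successor is not inward. This proves (e). ∎

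**Lemma 2:** The ratchet controller satisfies
$$\int_0^tF\dot e\,d\tau\ \ge\ \frac R2\big(\sqrt{\mu(t)}-1\big)-\sum_{n:\,t_n<t}k_n\lambda_n. \tag{7}$$

*Proof:* For $t\in[t_n,t_{n+1}]$, integrating (5) gives
$$\int_{t_n}^tF\dot e\,d\tau=k_n\big(e(t)-e(t_n)\big)\operatorname{sgn}e(t_n)+\frac{\mu_n}{\delta_n}\big(|e(t)|-\rho_n\big)_+^2 .$$
The first term is at least $-k_n\lambda_n$, and the second is nonnegative. At the end of an outward step, the second term equals $\mu_n\delta_n$. Since $b_{n+1}\ge b_n/2$,
$$\mu_n\delta_n=R^2\,\frac{b_n-b_{n+1}}{b_n^2}\ge\frac{R^2}{2}\,\frac{b_n-b_{n+1}}{b_nb_{n+1}}=\frac R2\big(\sqrt{\mu_{n+1}}-\sqrt{\mu_n}\big).$$
No other step changes $\mu$, and $\mu_0=1$. Summing over the steps gives (7). ∎

Now place nonlinear NI plants $H_1,\dots,H_N$ of the form (1) at the nodes of $\mathcal G$. Their state dimensions may differ. Stack their inputs and outputs into vectors $U$ and $Y$. The components $e_c$, $c=1,\dots,lm$, of $(\mathcal Q\otimes I_m)Y$ are called *channels*. Each channel is one coordinate of the output difference across one edge. It drives its own ratchet controller, with output $F_c$, and the clocks need not be in phase. The protocol is
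$$U=-(\mathcal Q^T\otimes I_m)\,[F_1,\dots,F_{lm}]^T. \tag{8}$$
This is the edge architecture of [5] and [7]. In particular, $\sum_iu_i=0$.

Define
$$L=4R+\sum_c\big(|e_c(0)|+4R\big), \tag{9}$$
$$W(t)=\sum_iV_i(x_i(0))+\sum_c\ \sum_{n:\,t_{c,n}<t}k_{c,n}\lambda_{c,n}. \tag{10}$$
By (8), $\sum_iu_i^T\dot y_i=-\sum_cF_c\dot e_c$. Hence Lemma 2 gives the energy balance
$$\sum_iE_i(t)+\frac R2\sum_c\big(\sqrt{\mu_c(t)}-1\big)\le W(t). \tag{11}$$
All terms on the left are nonnegative and $W$ is nondecreasing. Therefore $E_i^*(t)\le W(t)$ for every $i$.

**Theorem 1:** For any nonlinear NI plants and any initial states, the closed loop with the protocol (8) has a unique solution on $[0,\infty)$, with finitely many steps in every bounded interval. Every channel converges to a limit and satisfies $|e_c(t)|\le|e_c(0)|+2R$ for all $t\ge0$.

*Proof:* Between events, the closed loop is a locally Lipschitz differential equation, and every step has positive length. Hence there is a unique solution on a maximal interval $[0,T)$.

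Suppose $T<\infty$. By Lemma 1(c), $k_c\le(1+L)^{T+1}$ and $W\le W(0)+L(1+L)^{T+1}$. By (11), every $\mu_c$ is bounded. It follows from Lemma 1(a) that the inputs are bounded, and from (4) that every $\delta_c$ is bounded away from zero. By Lemma 1(e), only finitely many events occur. By forward completeness, the states have limits at $T$. The solution therefore extends beyond $T$, a contradiction.

The bound on $e_c$ is Lemma 1(c). Since $\sigma_c$ is nondecreasing and bounded, and $\delta_c\to0$, Lemma 1(d) shows that $e_c$ converges. ∎

## III. OUTPUT FEEDBACK CONSENSUS

**Definition 2:** The network reaches output consensus if $\|y_i(t)-y_j(t)\|\to0$ as $t\to\infty$ for all $i$ and $j$.

A plant with constant output is NI, so some further condition is needed to make the limits in Theorem 1 zero.

**Definition 3:** A nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ is a *resistance bound* for a nonlinear NI system with a given initial state if, for every input,
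$$\Big\|\int_s^tu\,d\tau\Big\|\le\varphi\big(E^*(t)\big)\qquad\text{whenever }0\le s\le t\le s+1. \tag{12}$$

In words, the plant cannot withstand a very large sustained force unless it has received a large amount of energy.

**Assumption I:** All plants, except possibly one plant $H_{i_0}$, have a common resistance bound $\varphi$ that satisfies the Osgood condition
$$\int_0^\infty\frac{d\xi}{\varphi(\xi)}=\infty. \tag{13}$$

The function $\varphi$ may depend on the initial states and is not used by the protocol. Condition (13) permits growth such as $\xi\log\xi$. The next lemma shows that affine growth is often enough, so Assumption I holds for any mixture of the plants that it lists.

**Lemma 3:** In each of the following cases, a nonlinear NI system has a resistance bound $\varphi(\xi)=K(1+\xi)$ from every initial state.

(a) *Free-floating systems.* For every initial state and every $v\in\mathbb R^m$, there is another initial state $x^v$ from which each input produces the original output plus $vt$.

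(b) *Nonlinear integrators.* Along all solutions, $u^T\dot y\ge\alpha\|u\|-\alpha'$ for some constants $\alpha,\alpha'>0$.

(c) *Mechanical systems.* The coordinates are $q=(y,\zeta)$, where $\zeta$ is unactuated and may be absent, and
$$\frac d{dt}\frac{\partial\mathscr L}{\partial\dot q}-\frac{\partial\mathscr L}{\partial q}+\Gamma(q,\dot q)=\begin{bmatrix}u\\0\end{bmatrix},\qquad \mathscr L=\tfrac12\dot q^TM(q)\dot q-P(q). \tag{14}$$
Here $M=M^T>0$ and $P\ge0$ are of class $C^2$, and $M$, $M^{-1}$ and $\partial M/\partial y$ are bounded. The force $\Gamma$ is locally Lipschitz, the storage function is the mechanical energy, and
$$\|\partial P/\partial y\|\le K(1+P),\qquad \dot q^T\Gamma\ge0,\qquad \|\Gamma\|\le K(1+\|\dot q\|^2+\dot q^T\Gamma).$$

(d) *Linear systems.* We have $\dot x=Ax+Bu$, $y=Cx$ and $V=\frac12x^TPx$ with $P=P^T\ge0$. The matrix $CB$ is symmetric and $[\,CA\ \ CB\,]$ has full row rank. For $m=1$, the last two conditions hold whenever the transfer function is nonzero.

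*Proof:* (a) We use a change of frame, as Green and Rivlin [19] did to derive momentum balance from energy balance. The NI inequality from $x^v$ gives
$$0\le V(x^v)+\int_0^tu^T(\dot y+v)\,d\tau\le V(x^v)+E(t)+v^T\!\int_0^tu\,d\tau .$$
Taking $v$ to be plus and minus each coordinate vector gives $\|\int_0^tu\,d\tau\|\le K(1+E(t))$, and (12) follows.

(b) We have $\alpha\int_s^t\|u\|\,d\tau\le E(t)-E(s)+\alpha'\le E(t)+\alpha'$.

(c) With $V=\frac12\dot q^TM\dot q+P$, we have $E(t)=V(t)+\int_0^t\dot q^T\Gamma\,d\tau$. The momentum $p=\partial\mathscr L/\partial\dot y$ satisfies $\|p\|\le K(1+V)$. By (14), $\|u-\dot p\|\le K(1+V+\dot q^T\Gamma)$. Integrating over $[s,t]$ gives (12).

(d) The quadratic form $D(x,u)=(C^Tu-Px)^T(Ax+Bu)=u^T\dot y-\dot V$ is nonnegative. Hence $D=\|Z(x,u)\|^2$ for a linear map $Z$, and $\nabla D=0$ wherever $D=0$.

Suppose that $Px=0$, $P(Ax+Bu)=0$ and $Z(x,u)=0$. We claim that $u=0$. Since $D(x,0)=0$, we have $Z(x,0)=0$, and $\nabla_xD(x,0)=0$ gives $PAx=0$. Hence $PBu=0$ and $Z(0,u)=0$. Now $\nabla D(0,u)=0$ gives $A^TC^Tu=0$ and $(CB+B^TC^T)u=0$. The symmetry and rank conditions imply $u=0$.

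By linear algebra, there are therefore matrices $X_1,X_2,X_3$ such that
$$u=X_1Px+X_2P\dot x+X_3Z(x,u).$$
Since $\|Px\|\le K\sqrt V$ and $\int_0^tD\,d\tau\le E(t)$, integration gives $\|\int_s^tu\,d\tau\|\le K\sqrt{E^*(t)}$. ∎

The next lemma shows that no pull can exceed a fixed multiple of the impulses that the plants actually receive. This is not immediate, because forces from different edges can cancel at a node, or cancel over time. Fix a node $i_0$ and define
$$J(t)=\sup_{1\le s\le t}\ \sum_{i\ne i_0}\Big\|\int_{s-1}^su_i\,d\tau\Big\|,$$
with $J(t)=0$ for $t<1$.

**Lemma 4:** Under the protocol (8), every channel satisfies
$$k_c(t)\le(1+L)\,\mathrm e^{NL}\max\{1,J(t)\}. \tag{15}$$

*Proof:* For $s\ge1$, put
$$\epsilon(s)=\sum_{c'}\big(\sigma_{c'}(s)-\sigma_{c'}(s-1)\big)+2\max_{c'}\delta_{c'}(s-1). \tag{16}$$
By Lemma 1(d), throughout $[s-1,s]$ every channel stays within $\epsilon(s)$ of its value at $s$. Let $s$ be a tick of channel $c$ other than the first. Then $k_c$ is constant on $[s-1,s)$. We claim that
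$$|e_c(s)|>N\epsilon(s)\quad\Longrightarrow\quad k_c(s-1)\le J(s). \tag{17}$$

Let $a$ be the coordinate of channel $c$. The values $y_i^a(s)$ at the two ends of its edge bound an interval of length greater than $N\epsilon(s)$. The values at the other nodes divide this interval into at most $N-1$ pieces, so one piece is longer than $\epsilon(s)$. Let $S$ be the set of nodes whose value is at or above the upper end of that piece. The edge of channel $c$ joins $S$ to its complement.

Consider any edge joining $i\in S$ to $j\notin S$. Since $y_i^a(s)-y_j^a(s)>\epsilon(s)$, this difference is positive throughout $[s-1,s]$. By Lemma 1(a), the edge makes a nonpositive contribution to $u_i^a$. For channel $c$ itself, $|e_c|>(N-1)\epsilon(s)\ge\delta_c$ on this interval, so its contribution is at most $-k_c(s-1)$. Contributions of edges inside $S$ cancel when summed over $S$. Since $\sum_iu_i=0$, we obtain
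$$-\sum_{i\in S}u_i^a=\sum_{i\notin S}u_i^a\ \ge\ k_c(s-1)\qquad\text{on }[s-1,s).$$
One of these two sums omits $i_0$. Integrating that sum proves (17).

Call a tick of channel $c$ *large* if it is the first tick or satisfies the hypothesis of (17). If no tick has occurred by time $t$, then $k_c(t)=1$. Otherwise, let $s$ be the last large tick in $[0,t]$. Just before $s$, the pull is at most $\max\{1,J(t)\}$. At $s$, it is multiplied by at most $1+L$. At each later tick $s+j\le t$, it is multiplied by at most $1+N\epsilon(s+j)\le\mathrm e^{N\epsilon(s+j)}$. By Lemma 1(b), Lemma 1(c) and (9),
$$\sum_{j\ge1}\epsilon(s+j)\le\sum_{c'}\big(|e_{c'}(0)|+4R\big)+2R\sum_{j\ge0}2^{-j}=L.$$
This gives (15). ∎

We can now prove the main result.

**Theorem 2:** Let $\mathcal G$ be connected, and let $H_1,\dots,H_N$ be nonlinear NI plants satisfying Assumption I. For every $R>0$ and all clock phases, the protocol (8) achieves output consensus. The inputs $u_i$, the supplied energies $E_i$ and the storage functions $V_i(x_i)$ are bounded on $[0,\infty)$. Every channel satisfies
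$$|e_c(t)|\le|e_c(0)|+2R,\qquad\int_0^\infty|e_c(t)|\,dt<\infty .$$

*Proof:* Theorem 1 gives the solution and the first bound. Let $i_0$ be the exceptional node, or any node if there is none. Since $E_i^*\le W$, Assumption I gives $J(t)\le N\varphi(W(t))$. By Lemma 4,
$$k_c(t)\le K_1\varphi(W(t)),\qquad K_1=N(1+L)\mathrm e^{NL}. \tag{18}$$

List the steps of all channels in order of starting time, breaking ties arbitrarily. Let step $\nu=0,1,\dots$ in this list start at $t^{(\nu)}$ and have parameters $k^{(\nu)}$ and $\lambda^{(\nu)}$. Define
$$W_0=W(0),\qquad W_{\nu+1}=W_\nu+k^{(\nu)}\lambda^{(\nu)}.$$
The sum (10) contains only steps that start strictly before $t$. Hence $W(t^{(\nu)})\le W_\nu$, and (18) gives $k^{(\nu)}\le K_1\varphi(W_\nu)$. As $\varphi$ is nondecreasing,
$$\int_{W_\nu}^{W_{\nu+1}}\frac{d\xi}{\varphi(\xi)}\le\frac{k^{(\nu)}\lambda^{(\nu)}}{\varphi(W_\nu)}\le K_1\lambda^{(\nu)} .$$
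Summing over the steps that start before $t$, and using Lemma 1(c), we obtain
$$\int_{W(0)}^{W(t)}\frac{d\xi}{\varphi(\xi)}\le K_1L\qquad\text{for all }t\ge0. \tag{19}$$

By (13), $W$ is bounded. Then (11) bounds $E_i$, $V_i$ and $\mu_c$, while (18) bounds $k_c$. By Lemma 1(a), the inputs are bounded.

The pull $k_c$ is the product of the factors $1+|e_c(s)|$ over the past ticks $s$. Since it is bounded, $|e_c(s)|$ is summable over the ticks. For every tick after the first, $\max_{[s-1,s]}|e_c|\le|e_c(s)|+\epsilon(s)$, and $\epsilon(s)$ is also summable. Hence $e_c$ is integrable and tends to zero. As $\mathcal G$ is connected, output consensus follows. ∎

**Remark 1:** Taking the exceptional plant to have constant output regulates the network to a set point. Replacing each $h_i$ by $h_i$ minus a constant gives formation control.

The Osgood condition cannot be weakened, whatever controller is used.

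**Theorem 3:** Let $\mathcal G$ be connected and let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

(i) $\varphi$ satisfies (13).

(ii) The protocol (8) achieves output consensus with bounded inputs for all nonlinear NI plants and initial states having resistance bound $\varphi$.

(iii) For all such plants and initial states, there exist inputs that achieve output consensus.

*Proof:* Theorem 2 shows that (i) implies (ii), and (ii) implies (iii). Suppose that (i) fails, so that $\Lambda=\int_0^\infty d\xi/\varphi(\xi)<\infty$. We construct a damper that hardens as it absorbs energy.

Let $\psi(w)=\frac12\int_{w-1}^w\varphi(\xi_+)\,d\xi$. This function is nondecreasing and locally Lipschitz, and
$$\tfrac12\le\tfrac12\varphi\big((w-1)_+\big)\le\psi(w)\le\tfrac12\varphi(w_+).$$
Consider the plant with state $(y,w)$ and output $y$ given by
$$\dot y=4\Lambda z\,\frac u{\|u\|},\qquad \dot w=4\Lambda z\|u\|,\qquad z=\big(\|u\|-\psi(w)\big)_+ ,$$
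where $\dot y=0$ if $u=0$. It is locally Lipschitz and forward complete. Since $u^T\dot y=\dot w\ge0$, it is NI with $V=0$. Take $w(0)=0$, so that $E^*=E=w$.

Monotonicity of $\varphi$ gives $w\le\Lambda\varphi(w)$. Also, $\|u\|\le\psi(w)+z$ and $\dot w\ge2\Lambda z$. For $0\le s\le t\le s+1$, it follows that
$$\int_s^t\|u\|\,d\tau\le\psi(w(t))+\frac{w(t)}{2\Lambda}\le\varphi(w(t)).$$
Thus $\varphi$ is a resistance bound. On the other hand, $\dot w\ge\psi(w)\|\dot y\|$. For every input, therefore,
$$\int_0^\infty\|\dot y\|\,dt\le\int_0^\infty\frac{dw}{\psi(w)}\le2+2\Lambda .$$
Place this plant at every node, and start two of the outputs more than $4+4\Lambda$ apart. No inputs achieve consensus, so (iii) fails. ∎

**Remark 2:** Theorem 3 concerns classes of plants. An individual network may reach consensus without satisfying Assumption I. For example, $\dot y=u\,\mathrm e^{-u^2}$ has no resistance bound, although it can replace the cubic integrators in the example of [7].

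**Remark 3:** Assumption I cannot be replaced by controllability. Let $N=2$ and $m=1$. Consider any deterministic causal protocol that returns locally bounded inputs $u_1,u_2$ when it measures $y_1\equiv1$ and $y_2\equiv0$. Choose a positive, locally Lipschitz $\chi$ with $\chi(t)\ge|u_i(t)|$ for $t\ge0$ and $i=1,2$. Let both plants be
$$\dot w=1,\qquad \dot y=(|u|-\chi(w))_+\operatorname{sgn}u,\qquad w(0)=0.$$
They are NI with $V=0$, and their outputs can be steered to any value and held there by bounded inputs. Yet the closed loop has a solution in which neither output moves.

The slope $2\mu/\delta$ in (5) tends to infinity. If approximate consensus is enough, a variant of the protocol settles to a fixed static feedback.

**Corollary 1:** Suppose that the hypotheses of Theorem 2 hold, and let $\eta>0$. Modify each controller so that it ignores every tick at which $|e_c|\le\eta$, and choose the initial count $r_0\ge0$ so that $R2^{-r_0}\le\eta/(2N)$. Then only finitely many steps occur in total, the inputs are bounded, and $|e_c(t)|\le2\eta$ for all channels and all sufficiently large $t$.

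*Proof:* Lemmas 1 and 2 remain valid, except that $\delta(t)\le R2^{-t}$ is replaced by $\delta\le\eta/(4N)$. The proofs of global existence and of (17) are unchanged.

Let $\Delta(s)$ denote the sum in (16), so that $\epsilon(s)\le\Delta(s)+\eta/(2N)$. At a tick that is neither ignored nor large, we have $\eta<|e_c(s)|\le N\Delta(s)+\eta/2$, and hence $|e_c(s)|\le2N\Delta(s)$. Thus (15) holds with $\mathrm e^{2NL}$ in place of $\mathrm e^{NL}$. As in Theorem 2, $W$, $k_c$, $\mu_c$ and the inputs are bounded.

Each tick that is not ignored multiplies $k_c$ by more than $1+\eta$, so there are finitely many such ticks. Hence $\delta_c$ is bounded away from zero, and Lemma 1(e) applies. During the last step, $|e_c|\le\eta$ at every subsequent tick, and $e_c$ varies by at most $2\delta_c\le\eta$. ∎

Finally, we return to the unmodified protocol and allow persistent disturbances.

**Assumption II:** There is $\gamma\in(0,1)$ such that every plant satisfies, for every input,
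$$\int_s^t\|\dot y_i\|\,d\tau\le K\big(1+E_i^*(t)\big)^\gamma\qquad\text{whenever }0\le s\le t\le s+1 .$$

The systems (14) satisfy this with $\gamma=1/2$. By Hölder's inequality, cubic integrators satisfy it with $\gamma=3/4$.

**Theorem 4:** Let $\mathcal G$ be connected, and let the nonlinear NI plants satisfy Assumption I with affine $\varphi$, together with Assumption II. Suppose that plant $i$ receives $u_i+d_i$, where $d_i$ is any bounded measurable disturbance. Then the protocol (8) achieves output consensus, and
$$|e_c(t)|\le|e_c(0)|+2R,\qquad \|u_i(t)\|\le K(1+t)^{2/(1-\gamma)} .$$

*Proof:* Define $E_i$ by (3) using the total input $u_i+d_i$. Put $\hat E=\max_iE_i^*$ and $\beta(t)=(1+t)^{1/(1-\gamma)}$. Lemmas 1, 2 and 4 do not use the plant equations, so they still apply. The right side of (11) gains the term $\sum_i\int_0^td_i^T\dot y_i\,d\tau$. By Assumption II and Young's inequality, this term is at most
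$$K(1+t)\big(1+\hat E(t)\big)^\gamma\le\tfrac12\hat E(t)+K\beta(t).$$
These bounds are nondecreasing in $t$, so $\hat E\le W+\frac12\hat E+K\beta$. Consequently,
$$\hat E(t)+\max_c\sqrt{\mu_c(t)}\le K\big(W(t)+\beta(t)\big). \tag{20}$$
With (20) in place of (11), the proof of Theorem 1 gives a global solution, the stated bound on $e_c$, and convergence of each $e_c$.

Since $\varphi$ is affine and the disturbances are bounded, $J\le K(1+\hat E)$. Fix $T>0$. By (15) and (20), $k_c(t)\le K(W(t)+\beta(T))$ for $t\le T$, where $K$ does not depend on $T$. The argument leading to (19), applied to the function $\xi+\beta(T)$, gives
$$\log\frac{W(T)+\beta(T)}{W(0)+\beta(T)}\le KL .$$
Hence $W\le K\beta$, $k_c\le K\beta$ and $\mu_c\le K\beta^2$, which gives the input bound. If some $e_c$ had a nonzero limit, rule (T) would make $k_c$ grow exponentially. This contradicts $k_c\le K\beta$, so every limit is zero. ∎

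## IV. ILLUSTRATIVE EXAMPLE

Let $m=2$ and $\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. First consider two gyroscopic free bodies joined by one edge:
$$H_1:\ \ddot y_1+\Omega\dot y_1=u_1,\qquad H_2:\ \ddot y_2-\Omega\dot y_2=u_2 .$$
Both are NI with $V_i=\frac12\|\dot y_i\|^2$. For any constant vectors $\bar e$ and $\bar u$, the motion
$$y_1=\bar e+\Omega^{-1}\bar u\,t,\qquad y_2=\Omega^{-1}\bar u\,t,\qquad u_1=-u_2=\bar u$$
solves the plant equations. The network sign condition of [7] (Assumption V there) requires $\bar u^T\bar e\ge0$, so it fails. Moreover, any edge controller that has a steady state with a nonzero input $\bar e$ admits such a closed-loop solution, in which the bodies drift side by side and never meet.

Lemma 3(c) applies to both plants, so the protocol (8) achieves consensus from every initial state. The inputs and velocities are bounded, so the accelerations are bounded, and hence $\dot y_1-\dot y_2\to0$. Since $u_1+u_2=0$, the vector $\dot y_1+\dot y_2+\Omega(y_1-y_2)$ is conserved. Both velocities therefore converge to half its initial value, and the free body motion survives.

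Now add four further plants:
$$
\begin{aligned}
H_3,H_4:&\quad \ddot y_i+y_i=z_i+u_i\quad(z_3\ne z_4\text{ constant}),\\
H_5:&\quad \dot y_5^a=10\,(u_5^a)^3\quad(a=1,2),\\
H_6:&\quad \ddot y_6=-\|y_6-\zeta\|^2(y_6-\zeta)+u_6,\qquad \ddot\zeta=\|y_6-\zeta\|^2(y_6-\zeta).
\end{aligned}
$$
The plants $H_3$ and $H_4$ have conflicting rest positions. Their output difference $e$ satisfies $\ddot e+e=z_3-z_4+u_3-u_4$, so consensus is impossible with inputs that tend to zero. The plant $H_5$ is a cubic integrator from [7] in each coordinate. The plant $H_6$ has an undamped internal mode that can oscillate while its output is held constant.

Lemma 3(b) covers $H_5$, and Lemma 3(c) covers the others. By Theorem 2, the same protocol brings all six plants to consensus with bounded inputs, on any connected graph and from any initial state. Assumption II holds with $\gamma=3/4$, so by Theorem 4 consensus also holds under arbitrary bounded input disturbances.

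## V. CONCLUSION

One hybrid protocol, using only relative outputs, achieves consensus with bounded inputs for every connected undirected network of forward complete nonlinear NI plants with a common resistance bound satisfying the Osgood condition. For any bound that violates this condition, some network admits no consensus inputs at all. The analysis assumes a fixed graph and exact, undelayed measurements. Robustness to measurement noise is not established. It also remains open whether exact consensus for these classes can be achieved by a controller of bounded stiffness.
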